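# Sampling Limits for Standalone LuGre Friction Estimation and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standalone friction observer has to converge whatever input drives the plant. We study how often such an observer must read its sensor. The plant is a single inertia with LuGre friction whose parameters are known, positive and satisfy $\sigma_1F_v<J\sigma_0$. When the stiction and Coulomb levels coincide, we obtain the critical sampling period $T^*\in(0,\infty]$ in closed form. For $T<T^*$, exact samples of either position or velocity give an observer that converges exponentially, uniformly over all inputs. For $T>T^*$, a bounded periodic input that varies between samples produces two motions with identical samples and persistently different friction. Then no standalone observer exists, whichever continuous scalar function of the state and input is sampled. In the same model, the limit disappears if the direction of motion is known at all times. With the Stribeck effect, we give explicit sufficient conditions for existence and for nonexistence, which do not coincide. For a benchmark drive with a velocity sensor, they place the limit between 7.6 ms and 10.4 ms.

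## 1 Introduction

Friction has memory. Before two surfaces slide, their asperities deform like small springs, so the friction force depends on the recent motion as well as on the present velocity. The LuGre model [1] represents this memory by one unmeasured state, the bristle deflection. It combines presliding with Coulomb, viscous and Stribeck friction, and it is widely used for compensation. A compensator based on it needs an estimate of the deflection.

The observer in [1] is designed together with its controller and requires a positive realness condition. Odabaş and Morgül [2] asked instead for a *standalone* observer, which works for an arbitrary input and can therefore serve any controller. They constructed one with exponentially stable error dynamics, assuming known parameters and a continuously measured velocity. More recent designs treat viscoelastic bristle models with measured velocity [3] and static models with measured position [4]. These also read their sensors continuously.

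In a real drive the sensor is sampled, and the difficulties of implementing LuGre observers digitally are well known [5,6]. Special discretizations have been developed for friction models [7,8]. General sampled-data theory gives convergence for sufficiently fast sampling under suitable assumptions [9]. These results concern particular algorithms. They leave open whether a better algorithm could work at any sampling rate, as it can for a stable linear plant.

In this paper, we show that the friction dynamics impose a limit of their own. We consider one inertia with known positive parameters satisfying $\sigma_1F_v<J\sigma_0$, and we allow the input to vary between samples. Without the Stribeck effect, we compute the critical period exactly. Below it, position samples alone or velocity samples alone suffice for exponential estimation and compensation. Above it, no continuous scalar sensor supports a standalone observer, so position and velocity are both optimal sensors. We also show, for this model, that a direction signal removes the limit. With the Stribeck effect, we obtain a condition on each side, and a gap remains. To the best of our knowledge, no algorithm-independent sampling limit was previously known for this model.

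Section 2 states the problem and defines the critical period. Section 3 reviews existing structures, presents the observer and proves the impossibility result. Section 4 evaluates the bounds for a benchmark drive, and Section 5 concludes.

## 2 Problem Formulation

We consider the system

$$
\dot\theta=w,\qquad J\dot w=u-F,\qquad \dot z=w-\sigma_0\frac{|w|}{h(w)}z,\qquad F=\sigma_0z+\sigma_1\dot z+F_vw, \tag{1}
$$

$$
h(w)=F_c+(F_s-F_c)e^{-(w/w_s)^2}. \tag{2}
$$

Here $\theta$, $w$, $z$ and $u$ are the position, velocity, bristle deflection and input. Throughout the paper, all parameters are known and positive, and

$$
F_s\ge F_c,\qquad \sigma_1F_v<J\sigma_0. \tag{3}
$$

The drive in [2] has $\sigma_1F_v/(J\sigma_0)\approx0.019$. The case $F_s=F_c$ is the model without the Stribeck effect.

An *input* is any locally bounded measurable function. A state $\chi=(\theta,w,z)$ is *admissible* if $|z|\le F_s/\sigma_0$. This set is forward invariant because $h\le F_s$, and solutions starting in it exist for all positive times. We call them *motions*.

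An observer receives $u$ and the values of one scalar output at the times $0,T,2T,\dots$, and it causally produces an estimate $\hat F$. It is *standalone* if $F-\hat F\to0$ for every motion with bounded input and velocity. We ask for which $T$ such an observer exists.

Let us measure time in units of $\sqrt{J/\sigma_0}$, force in units of $F_s$, and displacement in units of $F_s/\sigma_0$. Keeping the same symbols, we obtain

$$
\dot\theta=w,\qquad \dot w=u-F,\qquad \dot z=w-g(w)z,\qquad F=z+\mu\dot z+\nu w, \tag{4}
$$

where $g(w)=|w|/h(w)$, $h(0)=1$ and $|z|\le1$. The relevant constants are

$$
\mu=\frac{\sigma_1}{\sqrt{J\sigma_0}},\quad \nu=\frac{F_v}{\sqrt{J\sigma_0}},\quad k=1-\mu\nu>0,\quad \kappa_0=\frac{F_c}{F_s},\quad \kappa_1=\sup_{w\ne0}|g'(w)|. \tag{5}
$$

We have $\kappa_0\le1\le\kappa_1<\infty$, and $\kappa_0=\kappa_1=1$ when $F_s=F_c$.

For $\kappa>0$, put $2\alpha=\nu+\mu(1+\kappa)$ and $D(\rho)=\rho^2+2\alpha\rho+1+\kappa$, and define

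$$
t_c=\int_0^\infty\frac{d\rho}{D(\rho)},\qquad c=\sqrt{1+\kappa}\;e^{-\alpha t_c}. \tag{6}
$$

Let $P$ solve

$$
\ddot P+\big(\nu+\mu(1-\kappa)\big)\dot P+(1-\kappa)P=0,\qquad P(0)=-\mu,\quad \dot P(0)=1. \tag{7}
$$

For $\kappa\ge1$, define

$$
T^*(\kappa)=t_c+\inf\big\{t\ge0:\ c\max\{P(t),\mu\dot P(t)\}\ge1\big\}, \tag{8}
$$

with $\inf\emptyset=\infty$. Lemma 1 shows that $\mu c<1$, so $T^*(\kappa)>t_c$. For $\kappa=1$ we have $P(t)=(1-e^{-\nu t})/\nu-\mu$, and hence

$$
T^*(1)=t_c+\frac1\nu\ln\frac{1}{1-\nu(\mu+1/c)} \tag{9}
$$

if $\nu(\mu+1/c)<1$. Otherwise $T^*(1)=\infty$. We will prove that $T^*(1)$ is the critical period when $F_s=F_c$.

## 3 Observer Structures

### 3.1 A Brief Survey of Sampled Friction Observers

The simplest observer is the copy $\dot{\hat z}=w-g(w)\hat z$. At constant velocity, its Euler discretization multiplies the error by $1-Tg(w)$ at each step, so it is unstable at high speed for every $T>0$. Modified models, integration over displacement and implicit integration address such numerical problems [6–8]. A second problem remains, since the motion between samples is unknown and the deflection depends on it.

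The observer in [2] also uses the mechanical equation. Its analysis rests on a linear time-invariant relation between the velocity and deflection errors. The second equation of (10) below is a state-space form of that relation, without output injection. We use it to control what can happen between samples.

Three further tools are standard. Fitting a model to a window of measurements is the idea behind Newton and moving horizon observers [10,11]. Bounding a planar system by its most destabilizing coefficients comes from absolute stability theory [12]. Detecting a bifurcation by a change of topological index is Krasnoselskii's method [13]. Period doubling in oscillators with piecewise linear stiffness is also known [14]. The contribution here is to find the worst-case error gain, to prove that position samples control it, and to realize it by actual LuGre motions.

### 3.2 Proposed Observer

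For two states, write

$$
\vartheta=\theta_1-\theta_2,\qquad y=w_1-w_2,\qquad x=z_1-z_2,\qquad p=y+\mu x,
$$

and measure their difference $e$ by the norm $\|e\|=|\vartheta|+|x|+|p|$. With a velocity sensor, $\theta$ and $\vartheta$ are omitted.

Fix an integer $N\ge2$ and a bound $\varepsilon\ge0$ on the measurement noise. Starting from any admissible estimate, the observer works as follows.

- Between the update times $jNT$, it runs a copy of (4) with the actual input. The state and friction of the copy are $\hat\chi$ and $\hat F$.
- At time $(j+1)NT$, let $S_j$ be the set of admissible states at time $jNT$ whose motions reproduce the $N+1$ samples of the window within $\varepsilon$. The observer selects a point of $S_j$ nearest to $\hat\chi(jNT)$, propagates it across the window, and restarts the copy from the result.

The set $S_j$ is closed and contains the true state, so a nearest point exists.

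To analyze this observer, consider two motions with the same input. From (4),

$$
\dot x=by-ax,\qquad \dot p=-kx-\nu p,\qquad \dot\vartheta=y=p-\mu x, \tag{10}
$$

where $a=g(w_1)$ and $b=1-z_2\,(g(w_1)-g(w_2))/y$, with $b=1$ when $y=0$. Thus

$$
a(t)\ge0,\qquad |b(t)-1|\le\kappa \tag{11}
$$

with $\kappa=\kappa_1$. Lemmas 1–4 apply to every solution of (10) with locally bounded measurable coefficients satisfying (11).

The term $-ax$ never increases $|x|$. Hence there is $L=L(\mu,\nu,\kappa)$ such that

$$
\|e(t)\|\le e^{L(t-s)}\|e(s)\|,\qquad t\ge s, \tag{12}
$$

with or without $\vartheta$. By linearity, $(x,p)$ either vanishes identically or never vanishes. The first case is trivial and is excluded in the lemmas. Then $p$ is continuously differentiable with simple zeros, and $p=\mu x\ne0$ at every zero of $y$.

**Lemma 1.** *Let $\kappa>0$ and $r<t$. Suppose that $x(r)=0$, $x>0$ on $(r,t]$, $p>0$ on $[r,t]$ and $y(t)=0$. Then*

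$$
t-r\ge t_c,\qquad x(t)\le c\,p(r).
$$

*For $a\equiv0$ and $b\equiv1+\kappa$, the point $(x,p)=(0,1)$ moves to $(c,\mu c)$ in time $t_c$. Moreover, $\mu c<1$ and $ct_c\le\pi/2$.*

*Proof.* Let $t'$ be the first zero of $y$ after $r$. On $[r,t')$, the nonnegative ratio $\rho=x/y$ goes from $0$ to $\infty$. Since $\dot y=-x-\nu y-\mu\dot x$,

$$
\dot\rho=(1+\mu\rho)(b-a\rho)+\rho^2+\nu\rho\le D(\rho),\qquad -\frac{\dot p}{p}=\frac{\rho+\nu}{1+\mu\rho}.
$$

Therefore

$$
t'-r\ge\int_0^\infty\frac{d\rho}{D(\rho)},\qquad 
\ln\frac{p(r)}{p(t')}\ge\int_0^\infty\frac{(\rho+\nu)\,d\rho}{(1+\mu\rho)D(\rho)}.
$$

Both are equalities for $a\equiv0$, $b\equiv1+\kappa$. In that case $\ddot x+2\alpha\dot x+bx=0$, so $E=\dot x^2+2\alpha x\dot x+bx^2$ satisfies $\dot E=-2\alpha E$. Using $\dot x(r)=bp(r)$ and $\dot x(t')=0$, we find $x(t')=cp(r)$ and $p(t')=\mu cp(r)$.

It follows that $p(t')\le\mu cp(r)$ for all coefficients. Since $p$ strictly decreases while $x$ and $p$ are positive, we have $\mu x(t)=p(t)\le p(t')$, and the equality case gives $\mu c<1$. Finally, $c\le\sqrt{1+\kappa}$ and $t_c\le\pi/(2\sqrt{1+\kappa})$. ∎

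Let $t_0<t_1$ be zeros of $y$. We call $[t_0,t_1]$ a *half-turn* if it contains exactly one zero $\zeta$ of $p$ and $y\ne0$ on $(t_0,\zeta]$.

At successive zeros of $p$, the values $y=\mu\dot p/k$ alternate in sign. We may therefore cut any interval between two zeros of $y$ at the last zero of $y$ before each zero of $p$. This *decomposition* consists of an initial piece without zeros of $p$, possibly a single point, followed by finitely many half-turns.

**Lemma 2.** *Let $\kappa\ge1$, $y(t_0)=y(t_1)=0$, $\tau=t_1-t_0>0$ and $R=|x(t_1)|/|x(t_0)|$.*

1. *If $p$ has no zero in $[t_0,t_1]$, then either $R\le e^{-\nu\tau}$, or $\tau\ge t_c$ and $R\le\mu c\max_{[0,\tau-t_c]}\dot P$. For $\kappa=1$, the first alternative holds.*
2. *If $[t_0,t_1]$ is a half-turn, then $\tau\ge t_c$ and $R\le cP(\tau-t_c)$.*

*Proof.* Scale the solution so that $x(t_0)=1$ in the first case and $x(t_0)=-1$ in the second. In the first case, $p>0$ throughout. In the second, $p$ crosses zero upwards at $\zeta$, so $y>0$ on $(t_0,\zeta]$ and $p>0$ on $(\zeta,t_1]$. In both cases $x(t_1)>0$, and at each time $y\ge0$ or $p\ge0$.

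Put $X=\max\{-x,0\}$. Where $x<0$, we have $y=p+\mu X\ge0$ and $\dot X\le(\kappa-1)y$. Where $x\ge0$, we have $p\ge0$ and $\dot X=0$ almost everywhere. Hence

$$
\dot X\le(\kappa-1)(\mu X+p),\qquad \dot p\le kX-\nu p. \tag{13}
$$

The matrix on the right has nonnegative off-diagonal entries, so $(X,p)$ is bounded above by the solution of the corresponding equalities. From $(1,-\mu)$, the second component of that solution is $P$. The derivative of that solution starts at $(0,1)$ and has second component $\dot P>0$. Thus, in the first and second case respectively,

$$
p(t)\le\mu\dot P(t-t_0),\qquad p(t)\le P(t-t_0). \tag{14}
$$

If $x\ge0$ throughout, then $\dot p\le-\nu p$ and $R\le e^{-\nu\tau}$. By (13), this always happens in the first case when $\kappa=1$. Otherwise, let $r$ be the last zero of $x$ in the interval. Lemma 1 gives $r-t_0\le\tau-t_c$ and $R\le cp(r)$, and (14) completes the proof. ∎

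**Lemma 3.** *Let $\kappa\ge1$ and $\bar T<T^*(\kappa)$. There is $\lambda>0$ such that*

$$
|x(t_1)|\le e^{-\lambda(t_1-t_0)}|x(t_0)|
$$

*whenever $y(t_0)=y(t_1)=0$ and $0\le t_1-t_0\le\bar T$.*

*Proof.* We may assume $\bar T\ge t_c$. By (8), the maximum $\gamma$ of $c\max\{P,\mu\dot P\}$ on $[0,\bar T-t_c]$ lies in $(0,1)$. Each piece of the decomposition has a length $\tau\le\bar T$, and its gain is at most $e^{-\nu\tau}$ or at most $\gamma$. Take $\lambda=\min\{\nu,-\bar T^{-1}\ln\gamma\}$ and multiply the gains. ∎

Lemma 3 covers velocity samples. Equal position samples only force $y$ to vanish somewhere in each sampling interval, so its zeros may be almost $2T$ apart. The next lemma recovers this factor of two when $\kappa=1$.

**Lemma 4.** *Suppose that $\kappa\ge1$ and $2T<T^*(\kappa)$, or that $\kappa=1$ and $T<T^*(1)$. There are $M,\lambda>0$, independent of $N$, such that if $\vartheta(jT)=0$ for $j=0,\dots,N$, then any two zeros $t_0\le t_1$ of $y$ in $[0,NT]$ satisfy*

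$$
|x(t_1)|\le Me^{-\lambda(t_1-t_0)}|x(t_0)|. \tag{15}
$$

*Proof.* If $2T<T^*(\kappa)$, apply Lemma 3 repeatedly with $\bar T=2T$. It remains to consider $\kappa=1$ and $T^*/2\le T<T^*$, where $T^*=T^*(1)<\infty$.

Put $t_g=T^*-t_c$ and $\ell=c\dot P(t_g)\in(0,c]$. We have $cP(t_g)=1$, $P(t)<t$, and $P$ is concave. Hence

$$
ct_g>1,\qquad cP(t)\le1+\ell(t-t_g)\le e^{\ell(t-t_g)}. \tag{16}
$$

We also need

$$
\gamma:=\frac{e^{\ell(T-t_g)}}{2cT}<1. \tag{17}
$$

For $T\le t_g$, this follows from $2cT\ge cT^*>1$. Otherwise $\delta=c(T-t_g)$ lies in $(0,\pi/2)$ by Lemma 1. On $[0,\pi/2]$ we have $e^\delta<2(1+\delta)$, by convexity and the values at the endpoints. Since $1+\delta<cT$, (17) follows.

Let $d(t)\in[0,T)$ be the time from $t$ to the first sampling instant at or after $t$, and define

$$
\Phi(t)=|x(t)|\,e^{\ell d(t)}.
$$

We show that $\Phi$ contracts over every half-turn $[t_0,t_1]\subset[0,NT]$. Scale the solution so that $x(t_0)=-1$, and put $s=t_0+d(t_0)$ and $s'=s+T$.

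*Case 1: $t_1\le s'$.* Then $t_1-t_0+d(t_1)\le d(t_0)+T$. Lemma 2 and (16) give

$$
\Phi(t_1)\le e^{-\ell(T^*-T)}\Phi(t_0). \tag{18}
$$

*Case 2: $t_1>s'$.* Now $\int_s^{s'}y\,dt=0$, and (10) gives $ky=p+\mu\dot p$. Since $y>0$ on $(t_0,\zeta]$, we have $s'>\zeta$. If $s\le\zeta$, then

$$
0\ge k\int_\zeta^{s'}y\,dt=\int_\zeta^{s'}p\,dt+\mu p(s')>0,
$$

which is impossible. Thus $p>0$ on $[s,s']$, and

$$
\mu\Delta=\int_s^{s'}p\,dt,\qquad \Delta:=p(s)-p(s')>0. \tag{19}
$$

By (13), $X$ is nonincreasing. While $x<0$, it follows that $\ddot p\le-\nu\dot p$. Once $x$ reaches zero, which happens after $\zeta$, it remains nonnegative and $\dot p<0$. Hence $p$ is first nondecreasing and then nonincreasing. In particular, $p\ge p(s')$ on $[s,s']$.

Let $m$ and $\hat p$ be the maxima of $p$ on $[t_0,s]$ and $[s,s']$, and let $\bar p=\max\{m,\hat p\}$. On $[t_0,s']$, the inequality $\mu x>\bar p$ would imply $y<0$ and $\dot x\le0$, because $b\ge0$. Therefore $\mu x\le\bar p$ there, and

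$$
-\dot p=kx+\nu p\le\bar p/\mu.
$$

This limits the speed at which $p$ descends from $\hat p$ to $p(s')$, so

$$
\int_s^{s'}\big(p-p(s')\big)\,dt\ \ge\ \frac{\mu(\hat p-p(s'))^2}{2\bar p}\ \ge\ \frac{\mu\Delta^2}{2m}.
$$

The last inequality is immediate if $\bar p=m$. If $\bar p=\hat p>m$, it follows from $m\ge p(s)$ and the monotonicity of $(\xi-p(s'))^2/\xi$ for $\xi\ge p(s')$. Together with (19), this yields

$$
Tp(s')\le\mu\Delta-\frac{\mu\Delta^2}{2m}\le\frac{\mu m}{2}.
$$

There is a zero of $y$ in $(s,s')$, at which $x>0$. Thus $x\ge0$ and $\dot p\le-\nu p$ on $[s',t_1]$. Also, $m\le P(d(t_0))$ by (14). Using (16) and (17), we obtain

$$
x(t_1)\le e^{-\nu(t_1-s')}\frac{P(d(t_0))}{2T}\le\gamma\,e^{-\nu(t_1-s')}e^{\ell(d(t_0)-T)},
$$

and therefore

$$
\Phi(t_1)\le\gamma\,e^{-\nu(t_1-s')}\Phi(t_0). \tag{20}
$$

Since $s'-t_0<2T$, both (18) and (20) imply $\Phi(t_1)\le e^{-\lambda(t_1-t_0)}\Phi(t_0)$ for a fixed $\lambda\in(0,\nu]$. For a general interval, multiply these bounds over the half-turns of its decomposition and apply Lemma 2 to the initial piece. This gives (15) with $M=e^{\ell T}$. ∎

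**Theorem 1.** *Consider (4) under assumption (3), and suppose that one of the following holds:*

- *velocity is sampled and $T<T^*(\kappa_1)$;*
- *position is sampled, $F_s=F_c$ and $T<T^*(1)$;*
- *position is sampled and $2T<T^*(\kappa_1)$.*

*Then there are $N$ and $M,\lambda>0$, depending only on $\mu,\nu,\kappa_1,T$, for which the error $e$ of the proposed observer has the following properties.*

1. *If $\varepsilon=0$, then for every input and all admissible initial states,*

$$
\|e(t)\|+\int_t^\infty|F-\hat F|\,d\tau\le Me^{-\lambda t}\|e(0)\|. \tag{21}
$$

2. *For each $W$ there is $M_W$ such that, if $|w|\le W$ and the noise is bounded by $\varepsilon$, then*

$$
\|e(t)\|+|F(t)-\hat F(t)|\le M_W\big(e^{-\lambda t}\|e(0)\|+\varepsilon\big).
$$

*The observer does not depend on $W$. In particular, with exact samples it is standalone.*

*Proof.* Consider a solution of (10)–(11) on $[0,NT]$. Let $\eta$ be the largest absolute value of its sampled output, which is $y$ or $\vartheta$. If $\eta=0$, then $y$ has zeros in the first and last sampling intervals. Apply Lemma 3 repeatedly, or Lemma 4, between these zeros, and use (12) at the two ends. For large $N$, this gives

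$$
\|e(NT)\|\le\tfrac14\|e(0)\|\quad\text{whenever }\eta=0. \tag{22}
$$

Fix such an $N$. For each $W$ there is $C_W$ such that all solutions with $a\le\kappa_1W$ satisfy

$$
\|e(NT)\|\le\tfrac13\|e(0)\|+C_W\eta. \tag{23}
$$

Otherwise, by homogeneity and (12), there are solutions with $\|e_n(0)\|=1$, $\|e_n(NT)\|>1/3$ and $\eta_n\to0$. They are uniformly Lipschitz. Along a subsequence they converge uniformly, and their coefficients converge weak-$*$ in $L_\infty$. The limit satisfies (10)–(11) and contradicts (22).

Let $E_j=\|e(jNT)\|$ be the observer error after an update. The true state belongs to $S_j$, so the selected state is within $E_j$ of the previous estimate and within $2E_j$ of the true state. Its outputs differ from the true outputs by at most $2\varepsilon$. Take the true motion as motion 1, so that $a=g(w)\le\kappa_1|w|$. Then, in the two parts respectively,

$$
E_{j+1}\le\tfrac12E_j,\qquad E_{j+1}\le\tfrac23E_j+2C_W\varepsilon.
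$$

Together with (12), these prove the state estimates.

Between updates, $F-\hat F=x+\nu y+\mu(by-ax)$. This gives the friction estimate in part 2. For part 1, the inequality $\frac{d}{dt}|x|\le|by|-a|x|$ gives

$$
\int_s^t a|x|\,d\tau\le|x(s)|+(1+\kappa_1)\int_s^t|y|\,d\tau
$$

within each window. Summing over the windows proves (21). ∎

**Remark 1.** With $u=\hat F+v$, the plant becomes $\dot w=v-(F-\hat F)$. By (21), exact samples leave a disturbance whose integral tail decays exponentially, whichever controller generates $v$. Neither the allowed period nor this bound depends on the speed.

### 3.3 A Limit for All Observers

The worst case in Lemma 2 has three phases. During slow forward creep, the loaded bristles are incrementally soft, and a deflection error builds up a velocity error. A fast slip then erases $x$ and leaves $p$. During slow backward creep, the bristles are incrementally stiff and convert $p$ into a deflection error of the opposite sign. We now realize this cycle in the nonlinear plant.

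In this subsection, $t_c$, $c$ and $P$ are evaluated at $\kappa=\kappa_0$. We use the condition

$$
cP(t_f)\,e^{-\nu(T-t_c-t_f)}>1\quad\text{for some }t_f\in(0,T-t_c). \tag{24}
$$

When $F_s=F_c$, it is equivalent to $T>T^*(1)$.

A *profile* is a bounded, piecewise continuous, $T$-periodic function $\bar w$ with zero mean and finitely many zeros per period. The equation $\dot z=\bar w-g(\bar w)z$ has a unique $T$-periodic solution $z_{\bar w}$, and $|z_{\bar w}|\le1$. Let $\Psi_{\bar w}$ be the transition matrix of $(x,p)$ over $[0,T]$ in (10), with

$$
a=g(\bar w),\qquad b=1-g'(\bar w)z_{\bar w}.
$$

**Lemma 5.** *If (24) holds, there is a smooth profile with $\det(I+\Psi_{\bar w})<0$. For every profile, $\det(I+\Psi_{\beta\bar w})>0$ when $\beta>0$ is small.*

*Proof.* Put $t_s=T-t_c-t_f>0$. Let $\bar w_n$ take the successive values

$$
-n+\delta_n,\qquad n,\qquad -1/n,\qquad 1/n
$$

on intervals of lengths $t_s/2$, $t_s/2$, $t_c$ and $t_f$. Here $\delta_n=O(1/n)$ is chosen to make the mean zero.

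On $[0,t_s]$, $b$ is bounded and $a\ge n-1$ for large $n$. By (12), $|x(t)|\le e^{-(n-1)t}|x(0)|+O(1/n)$. Hence the transition matrix over this interval tends to $\operatorname{diag}(0,e^{-\nu t_s})$.

At time $t_s$, the periodic deflection tends to $\lim_{w\to\infty}h(w)=\kappa_0$. It changes by $O(1/n)$ during the last two intervals. Since $g'(0\pm)=\pm1$, the coefficients $(a,b)$ tend uniformly to $(0,1+\kappa_0)$ on the third interval and to $(0,1-\kappa_0)$ on the fourth.

By Lemma 1, the third limiting flow takes $(0,1)$ to $(c,\mu c)$. By (7), the fourth takes this point to one with $p=-cP(t_f)$. The limit of $\Psi_{\bar w_n}$ has zero first column, so

$$
\det(I+\Psi_{\bar w_n})\to1-cP(t_f)e^{-\nu t_s}<0.
$$

Fix a large $n$ and convolve $\bar w_n$ with a narrow standard mollifier. The result is strictly monotone across each jump and unchanged elsewhere, so it is a smooth profile. As the width tends to zero, the coefficients converge boundedly almost everywhere. The determinant therefore stays negative for a small width.

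For the second claim, let $z=z_{\beta\bar w}$. Periodicity and the zero mean give $\int_0^Tg(\beta\bar w)z\,dt=0$, so $z$ has a zero. Since $\frac{d}{dt}|z|\le\beta|\bar w|$, we have $z\to0$ uniformly as $\beta\to0$. Thus $(a,b)\to(0,1)$. The limiting system has the Hurwitz characteristic polynomial $s^2+(\mu+\nu)s+1$. The eigenvalues of its transition matrix lie in the open unit disc, which makes the determinant positive. ∎

**Theorem 2.** *Consider (4) under assumption (3), and suppose that (24) holds. This includes every $T>T^*(1)$ when $F_s=F_c$. Then there are a continuous $T$-periodic input $u$ and a $2T$-periodic motion $\chi$ whose velocity and friction are not $T$-periodic.*

*For every continuous scalar output $H(\chi,u)$, the time origin can be chosen so that the motions $\chi(\cdot)$ and $\chi(\cdot+T)$ have identical samples. Consequently, no standalone observer exists for the period $T$ or for any integer multiple of it.*

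*Proof.* For a smooth profile $\bar w$, consider the system with state $(\bar z,x,p)$ defined by

$$
\dot z_\pm=w_\pm-g(w_\pm)z_\pm,\qquad \dot p=-kx-\nu p, \tag{25}
$$

where $z_\pm=\bar z\pm x/2$, $w_\pm=\bar w\pm y/2$ and $y=p-\mu x$. Its solutions exist for all positive times, because $|z_\pm(t)|\le\max\{1,|z_\pm(0)|\}$. Both pairs $(w_\pm,z_\pm)$ solve (4) with the same input

$$
u=\dot{\bar w}+\bar z+\mu\dot{\bar z}+\nu\bar w. \tag{26}
$$

Define a continuous map of the initial state by

$$
G_{\bar w}=\big(\bar z(0)-\bar z(T),\ x(0)+x(T),\ p(0)+p(T)\big).
$$

Its only zero with $x(0)=p(0)=0$ is $(z_{\bar w}(0),0,0)$, which we call trivial. The function $g$ is Lipschitz, and it is differentiable at $\bar w(t)$ for almost every $t$. By Gronwall's inequality and dominated convergence, $G_{\bar w}$ is differentiable at the trivial zero. Linearizing (25) gives the derivative

$$
\operatorname{diag}\Big(1-e^{-\int_0^Tg(\bar w)\,dt},\ I+\Psi_{\bar w}\Big).
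$$

We use two properties of the Brouwer degree [13]. It is invariant under a homotopy with no zeros on the boundary. If a map has a single zero in the domain, with an invertible derivative there, its degree is the sign of the determinant of that derivative.

Take the smooth profile of Lemma 5, and let $\beta$ range over $[\beta_0,1]$ with $\beta_0>0$ small. Suppose that each $G_{\beta\bar w}$ has only its trivial zero. This zero depends continuously on $\beta$, so the degree on the unit ball centered at it is constant. However, Lemma 5 gives degree $+1$ at $\beta_0$ and $-1$ at $1$. Hence some $G_{\beta\bar w}$ has a zero with $(x(0),p(0))\ne0$.

Use this profile and this initial state. System (25) is $T$-periodic and invariant under $(x,p)\mapsto(-x,-p)$. By uniqueness,

$$
\bar z(t+T)=\bar z(t),\qquad (x,p)(t+T)=-(x,p)(t).
$$

Thus (26) is continuous and $T$-periodic, and $(w_-,z_-)$ is the shift of $(w_+,z_+)$ by $T$. The mean of $w_+$ over $2T$ is zero, so its integral $\theta$ is $2T$-periodic. Put $\chi=(\theta,w_+,z_+)$. This solution is admissible. Indeed, while $|z_+|>1$, it is nonincreasing, and it strictly decreases wherever $w_+\ne0$. Periodicity, forward invariance and $w_+\not\equiv0$ therefore force $|z_+|\le1$.

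If $y\equiv0$, then $p+\mu\dot p=0$, and periodicity gives $p\equiv x\equiv0$. Hence $y\not\equiv0$. Since $y(t+T)=-y(t)$, it is not constant, and

$$
F(t)-F(t+T)=-\dot y(t)\not\equiv0.
$$

Finally, the continuous function $H(\chi(t),u(t))-H(\chi(t+T),u(t))$ changes sign under a shift by $T$. It therefore has a zero $t_*$ and vanishes on $t_*+T\mathbb Z$. Take $t_*$ as the time origin. An observer then receives the same input and samples from both motions, and it produces the same $\hat F$. On at least one of them,

$$
\limsup_{t\to\infty}|F-\hat F|\ge\tfrac12\max|\dot y|>0.
$$

Sampling at a multiple of $T$ retains only a subset of these samples. ∎

The same threshold governs compensation, including schemes that use no observer. We say that a controller *holds* a reference motion $\chi_r$ if the closed-loop motion starting from $\chi_r(0)$ is $\chi_r$.

**Corollary 1.** *Assume (3), $F_s=F_c$, and exact position samples.*

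1. *If $T<T^*(1)$, every reference motion is held by a causal controller that makes the position and velocity errors decay exponentially from every admissible initial state.*
2. *If $T>T^*(1)$, there is a periodic reference such that every deterministic causal controller holding it leaves a nonvanishing velocity error from some admissible initial state.*

*Proof.* For part 1, start the proposed observer at $\chi_r(0)$ and apply

$$
u=\hat F+\dot w_r-2(\hat w-w_r)-(\hat\theta-\theta_r).
$$

The error $\tilde\theta=\theta-\theta_r$ satisfies

$$
\ddot{\tilde\theta}+2\dot{\tilde\theta}+\tilde\theta=\hat F-F+2(w-\hat w)+(\theta-\hat\theta).
$$

Both holding and exponential convergence follow from (21).

For part 2, take $\chi_r=\chi$ from Theorem 2, with $H=\theta$. A motion determines its input, so a controller holding $\chi$ responds to its samples with $u$. By induction over the sampling intervals, it applies the same input when the plant starts at $\chi(T)$. The resulting motion is $\chi(\cdot+T)$. ∎

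**Remark 2.** The input in Theorem 2 varies between samples, as a compensating input generally does. It is bounded, but we do not estimate its amplitude. The threshold may be larger if inputs are restricted to a zero-order hold or to a prescribed amplitude. Theorem 1 applies to those inputs unchanged.

### 3.4 Observer with a Direction Signal

The obstruction can be removed by telling the observer when the motion stops or reverses. Suppose that it also receives $\operatorname{sgn}w(t)\in\{-1,0,1\}$ at all times. We require the motions defining $S_j$ to reproduce this signal, and we replace the resulting set by its closure.

**Theorem 3.** *Assume (3), $F_s=F_c$, an exact direction signal, and exact samples of position or velocity. Then, for every $T>0$, there are $N$ and $M,\lambda>0$ such that (21) holds for every input and all admissible initial states.*

*Proof.* Consider two motions with the same input, samples and direction signal on $[0,NT]$. Take a half-turn $[t_0,t_1]$, with the motions ordered so that $x(t_0)<0$. Let $t'$ be the first zero of $y$ after $t_0$. Then $[t_0,t']$ is also a half-turn, and every sampling interval contains a zero of $y$. Hence $t_c\le t'-t_0\le2T$.

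Neither velocity vanishes on $(t_0,t')$, since otherwise both would vanish and $y$ would be zero. Let $\varsigma$ be their common sign, and put $\xi_i=1-\varsigma z_i\in[0,2]$. Then

$$
\dot\xi_i=-|w_i|\xi_i,\qquad x=\varsigma(\xi_2-\xi_1).
$$

Since $x$ changes sign, neither $\xi_i$ is identically zero, so both are positive. Define

$$
q=\varsigma\ln\frac{\xi_2}{\xi_1},\qquad \Lambda=\int_0^1\xi_1^{\,r}\xi_2^{\,1-r}\,dr.
$$

We have $\dot q=y$ and $x=\Lambda q$, and $\Lambda$ is positive and nonincreasing. The function $V=p^2+k\Lambda q^2$ therefore satisfies

$$
\dot V=-2\nu p^2-2k\mu x^2+k\dot\Lambda q^2\le-2\min\{\nu,\mu\Lambda(t')\}\,V.
$$

At both endpoints, $V=(\mu^2+k/\Lambda)x^2$. Since $\Lambda(t')\le\Lambda(t_0)$,

$$
x(t')\le e^{-t_c\min\{\nu,\mu\Lambda(t')\}}|x(t_0)|.
$$

On the other hand, $q(t_0)<0$ and (12) give

$$
x(t')\le\Lambda(t')\int_{t_0}^{t'}y\,dt\le C\Lambda(t')|x(t_0)|,
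$$

where $C$ depends only on $\mu,\nu,T$. Use the second estimate if $\Lambda(t')\le1/(2C)$, and the first otherwise. This gives $x(t')\le\gamma|x(t_0)|$ with a fixed $\gamma<1$.

By Lemma 2, the remaining piece $[t',t_1]$ and the initial piece of any decomposition contract at rate $\nu$. Hence (15) holds, and (22) follows for large $N$. By continuous dependence on the initial state, (22) also holds between the true motion and any motion starting in the closure of $S_j$. The proof of part 1 of Theorem 1 now applies. ∎

## 4 Numerical Example

We evaluate the formulas for the drive considered in [2]. In SI units, its parameters are $J=0.0022$, $\sigma_0=260$, $\sigma_1=0.6$, $F_v=0.018$, $F_c=0.285$, $F_s=0.335$ and $w_s=0.01$. The time unit is 2.909 ms, and $\mu\approx0.793$, $\nu\approx0.0238$. Table 1 contains rounded evaluations of (5)–(9), not simulation results.

**Table 1.** Sampling bounds for the benchmark drive

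| $\kappa$ | $t_c$ | $c$ | First root $t_g$ of $cP=1$ | $t_c+t_g$ in physical time |
|---|---|---|---|---|
| $\kappa_1\approx1.26$ | 0.770 | 0.747 | 1.86 | 7.66 ms |
| $1$ | 0.830 | 0.725 | 2.23 | 8.90 ms |
| $\kappa_0\approx0.851$ | 0.871 | 0.711 | 2.69 | 10.35 ms |

In the first row, $\mu c\dot P<0.9$ on $[0,t_g]$, so $T^*(\kappa_1)=t_c+t_g$. Theorem 1 gives a standalone observer for $T<7.6$ ms with velocity samples, and for $T<3.8$ ms with position samples.

In the last row, $P$ increases on $[0,4]$ and $cP(4)\approx1.30$. Hence (24) holds for all periods from 10.4 ms to 46 ms. Every larger period is a multiple of one in this range, so Theorem 2 excludes a standalone observer for all $T\ge10.4$ ms. If the Stribeck effect is removed, the exact threshold is approximately 8.9 ms for either sensor.

For comparison, the Euler discretization in Section 3.1 requires $T<2.2$ ms at 1 rad/s and $T<0.22$ ms at 10 rad/s. That restriction comes from the algorithm. The failure above 10.4 ms applies to every algorithm.

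## 5 Conclusion

For a single inertia with known LuGre parameters satisfying (3) and no Stribeck effect, $T^*(1)$ is the exact sampling threshold for standalone friction estimation. Below it, either position or velocity samples give exponential convergence, uniformly over all inputs. Above it, period doubling hides a persistent friction difference from every continuous scalar sensor, although a direction signal restores convergence. With the Stribeck effect, the analysis gives explicit conditions on both sides but not the exact threshold. The boundary case $T=T^*(1)$ is also left open. The proposed observer assumes exact integration of the model and the solution of a nonconvex problem in at most three variables. Whether a simpler recursive observer attains the same period remains to be determined.
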